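# Mifflin's line search without semismoothness: an almost-everywhere theorem and counterexamples

Claude

*Autonomous unpublished manuscript*

Mifflin's two-point line search is studied with a variable first step and with bisection, or any similar rule, for the later steps. For differentiable locally Lipschitz data and a convex feasible set, the search stalls only on a null set of first steps. With a nonconvex constraint it can stall for all first steps outside a set of arbitrarily small measure. The same can happen to the one-point Wolfe search without constraints. Further examples show that the positive result admits no rate.

*Key words:* Nonsmooth Optimization, Line Search, Constrained Minimization, Semismooth Functions, Counterexamples.

## 1. Introduction

Let $f$ and $h$ be locally Lipschitz on $\mathbf R^n$. Mifflin's algorithm [10] seeks a minimizer of $f$ on $S=\{x:h(x)\le0\}$. Its convergence theorem presupposes that every line search is finite, and weak upper semismoothness (see the Appendix) is needed only to secure this. We ask how much of that hypothesis can be removed.

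The search originates in [9]. Bihain [1] relaxed the hypothesis to upper semidifferentiability, and later termination proofs [2, 4, 8] also rest on a form of semismoothness. For the one-point Wolfe search [6], Lewis and Overton [7] prove termination under a one-sided limit condition on the derivative. For absolutely continuous functions they show that the brackets of an unending bisection all contain acceptable steps in positive measure. Zhang et al. [12] avoid semismoothness by a different method, which draws a fresh random point at each attempt.

A fixed deterministic search is easily defeated by placing steep descent at the points it will visit. This resisting-oracle idea underlies the lower bounds in [3]. It leaves open whether failure is a coincidence that disappears when the first trial step $\tau$ is perturbed.

We therefore let $\tau$ range over $[1,2]$ and choose later steps by a *ratio rule*, such as doubling and bisection. A search *stalls* if it shrinks a bounded bracket forever. For everywhere differentiable, locally Lipschitz data with exact gradients, we obtain the following.

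| Search | Feasible set | Measure of the stalling first steps |
|---|---|---|
| Two-point | convex, or all of $\mathbf R^n$ | always $0$ (Theorem 1) |
| Two-point | general | can exceed $1-\varepsilon$ (Theorem 2(a)) |
| One-point | all of $\mathbf R^n$ | can exceed $1-\varepsilon$ (Theorem 2(b)) |

Thus the two-point stopping test has an advantage even when the gradient exists everywhere. The extension to constraints, which never consults $\partial h$ at feasible points, loses that advantage.

Theorem 1 also covers nondifferentiable problems, including all semiconvex ones. Theorem 3 marks its other limits. Rules that interpolate function values or slopes are not treated.

## 2. The line search

Write $\partial$ for Clarke's generalized gradient. A subroutine returns $g(y)\in\partial f(y)$ when $y\in S$, and $g(y)\in\partial h(y)$ otherwise. Of the function $\alpha$ in [10], we use only that $\alpha\ge0$ and that $\alpha(x_j,y_j)\to0$ whenever $x_j\in S$ and $y_j$ have a common limit.

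At the iterate $x=x_k\in S$, with a positive definite matrix $G_k$ and stored points $y_1,\dots,y_k$, the algorithm finds $(d,v)$ by solving
$$
\min\ \tfrac12\langle d,G_kd\rangle+v
\quad\text{subject to}\quad
\langle g(y_i),d\rangle-\alpha(x,y_i)\le v\quad(i\le k).
$$
It starts with $y_1=x_1$ and searches along $d$ when $v<0$. Fix $0<m_L<m_R<1$ and $0<\rho<\frac12$, and put
$$
\psi(t)=f(x+td)-f(x)-m_Lvt,\qquad \eta(t)=h(x+td).
$$
A step *passes* if it belongs to the closed set
$$
P=\{t\ge0:\psi(t)\le0,\ \eta(t)\le0\},
$$
and *fails* otherwise.

Initially $t_L=0$ and $t_u=\infty$. A passing trial replaces $t_L$, and a failing trial replaces $t_u$. After this update, the **two-point search** stops at the trial $t$ if
$$
\langle g(x+td),d\rangle-\alpha(x+t_Ld,x+td)\ge m_Rv. \tag{1}
$$
The test is first made at $t=0$. From now on, "trial" means a positive trial.

**Definition.** A *ratio rule* assigns a number $q(w)>0$ to each finite word $w$ of passes and failures, with $q(\emptyset)=1$. After the outcomes $w$, the next trial is $t=\tau q(w)$. We require
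$$
t\ge(1+\rho)t_L\quad\text{if }t_u=\infty,
$$
$$
t_L+\rho(t_u-t_L)\le t\le t_u-\rho(t_u-t_L)\quad\text{if }t_u<\infty .
$$

For $\tau\in[1,2]$, every ratio rule gives an instance of the procedure in [10]. The **one-point search**, for unconstrained problems, makes the same trials. It stops only at a *passing* trial with $\langle g(x+td),d\rangle\ge m_Rv$.

Either search *stalls* if it never stops and at least one trial fails. An unending search without a failure shows that $f$ is unbounded below on $S$.

## 3. Remarks on the line search

Let $\mu$ denote Lebesgue measure. If the stopping test is ignored, $P$ and the rule determine an infinite sequence of trials $t_j(\tau)$, each a Borel function of $\tau$.

Once a trial has failed, the brackets shrink geometrically to a point $t^*(\tau)$. This point passes, because $P$ is closed. Hence every passing trial is at most $t^*$, and infinitely many trials fail and decrease strictly to $t^*$.

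The positive result uses the following estimate. Let $J=[\theta,\theta']$, let $q,\delta>0$, and let $\chi$ be $L$-Lipschitz on $qJ$. Suppose that $E$ is measurable and $\chi'(q\tau)\le-\delta$ for $\tau\in J\cap E$. Integration gives
$$
\mu(J\setminus E)\le\frac{\delta\,\mu(J)}{2(L+\delta)}
\quad\Longrightarrow\quad
\chi(q\theta')-\chi(q\theta)\le-\tfrac12\delta q\,\mu(J). \tag{2}
$$

For the examples, define the *search with target* $c\in(0,1)$ to be the trial sequence obtained when $P=[0,c]$. Its first trial fails, so
$$
|t_j-c|\le2(1-\rho)^{j-1}.
$$
For each $r>0$ there is therefore a finite set $Q(r)$ of multipliers, independent of $c$ and $\tau$, such that every trial at distance at least $r$ from the target equals $\tau q$ for some $q\in Q(r)$. For measurable $R$, put
$$
B(r,R)=\{\tau\in[1,2]:\tau q\in R\text{ for some }q\in Q(r)\}.
$$
Then
$$
\mu(B(r,R))\le\mu(R)\sum_{q\in Q(r)}q^{-1}. \tag{3}
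$$

We also need two classical facts. Fix $M>0$.

**(D)** For every finite $Q\subset(0,\infty)$ and $\gamma>0$, there are arbitrarily large $\omega$ such that $\omega\log q$ is within $\gamma$ of $M\mathbf Z$ for all $q\in Q$. This is Dirichlet's simultaneous approximation theorem.

**(F)** For measurable $E\subset[1,2]$ and $A\subset[0,M]$,
$$
\mu\{\tau\in E:\omega\log\tau\in A+M\mathbf Z\}\to\mu(E)\mu(A)/M
\qquad(|\omega|\to\infty).
$$
This is Fejér's lemma in the variable $\log\tau$.

By (D), any prescribed finite number of trials can be given almost the same *phase* $\omega\log t \pmod M$ as $\tau$. Almost invariant sets are a familiar source of counterexamples in ergodic theory; compare Krengel [5].

## 4. Termination

**Theorem 1.** *Let $f$ and $h$ be locally Lipschitz. Fix $x\in S$, $d$, $v<0$ and a ratio rule. Assume the following.*

*(H1) For almost every $t>0$, the number $\langle g(x+td),d\rangle$ is at least $\frac{d}{dt}f(x+td)$ if $x+td\in S$, and at least $\frac{d}{dt}h(x+td)$ otherwise.*

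*(H2) The directional derivatives $f'(x;d)$ and $h'(x;d)$ exist.*

*(H3) The function $h$ is weakly upper semismooth at $x+td$ for all but countably many boundary points $t$ of $\{t\ge0:x+td\in S\}$.*

*Then the set of $\tau\in[1,2]$ for which the two-point search stalls is null.*

**Remark.** Condition (H1) is a weak form of the directional oracle used in [4, 12]. All three hypotheses hold for every $x\in S$ and every $d$ in each of these cases:

- $f$ and $h$ are differentiable, $g$ returns their gradients, and $S$ is convex;
- $f$ and $h$ are semiconvex;
- $f$ and $h$ are weakly upper semismooth.

The first case is immediate. The other two allow arbitrary $g$ and are checked in the Appendix.

**Corollary.** *Suppose that (H1)–(H3) hold for every $x\in S$ and $d$, that $f$ is bounded below on $S$, and that $g$, $\alpha$ and the choice of $G_k$ are Borel measurable. If the searches use a ratio rule with independent first steps uniform on $[1,2]$, then almost surely every search is finite.*

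To obtain the corollary, condition on the past at each iteration. Theorem 1 of [10] then applies to infinite runs in which $\{x_k\}$, $\{y_k\}$ and $\{G_k\}$ are bounded and $\{G_k\}$ is uniformly positive definite. It gives a stationary accumulation point. If $f$ and $h$ are semiconvex and $h$ takes a negative value, every accumulation point is a minimizer.

Two lemmas establish Theorem 1. The first rests on the observation that negative slopes at both passing and failing trials keep different searches apart.

**Lemma 1.** *Let $\chi$ be locally Lipschitz on $[0,\infty)$, with $\chi\le0$ on $P$, and let $\delta>0$. Only a null set of $\tau$ can have a limit $t^*(\tau)>0$ and satisfy, for all large $j$,*
$$
\chi'(t_j)\le-\delta,\qquad\text{and}\qquad \chi(t_j)>0\ \text{ if }t_j\text{ fails}. \tag{4}
$$

**Proof.** Fix a word of length $j_0$ containing both outcomes. Let $E$ be the Borel set of $\tau$ whose outcomes begin with this word and which satisfy (4) for every $j>j_0$. Countably many such sets cover the set in question, so it suffices to show that $\mu(E)=0$.

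All multipliers after the word lie in a fixed interval $[q_-,q_+]$ with $q_->0$. Let $L$ be a Lipschitz constant of $\chi$ on $[0,2q_+]$.

Suppose that $\mu(E)>0$. By the Lebesgue density theorem, there are $r>0$ and a compact $K\subset E$ of positive measure such that the hypothesis of (2) holds for every interval of length at most $r$ meeting $K$. We may assume that $\operatorname{diam}K\le r$.

Take $\theta<\theta'$ in $K$. Suppose that all points of $E\cap[\theta,\theta']$ share their first $j\ge j_0$ outcomes, as they do for $j=j_0$. They then share the next multiplier $q$. Applying (2) to $[\theta,\tau]$ and to $[\tau,\theta']$ gives
$$
\chi(q\theta)>\chi(q\tau)>\chi(q\theta')\qquad(\theta<\tau<\theta').
$$
If the next outcomes of $\theta$ and $\theta'$ agree, all points of $E\cap[\theta,\theta']$ have that outcome, and the argument repeats. If they differ, then $q\theta$ fails and $q\theta'$ passes. All later trials for $\theta$ then lie below $q\theta$, and all those for $\theta'$ lie above $q\theta'$. In either case,
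$$
t_j(\theta')-t_j(\theta)\ge q_-(\theta'-\theta)\qquad(j>j_0).
$$
Thus $t_j$ is injective on $K$. On each of finitely many Borel pieces of $K$ it is multiplication by a number at least $q_-$. Consequently
$$
\mu(t_j(K))\ge q_-\,\mu(K). \tag{5}
$$

Let $Z$ be the compact set of zeros of $\chi$ in $[0,2q_+]$. For $\tau\in K$, the point $t^*(\tau)$ passes and is a limit of points where $\chi>0$, so it belongs to $Z$. Hence $t_j(K)$ lies within distance $\varepsilon_j=2q_+(1-\rho)^{j-j_0}$ of $Z$.

By (4), each point of $t_j(K)\cap Z$ is an isolated zero of $\chi$, and there are only countably many of these. Therefore
$$
\mu(t_j(K))\le\mu\{t:0<\operatorname{dist}(t,Z)\le\varepsilon_j\}\longrightarrow0,
$$
which contradicts (5). ∎

**Lemma 2.** *Let $\Psi$ be locally Lipschitz on $[0,\infty)$, zero on $P$ and positive off $P$. Fix $c\ge0$ and $\delta>0$. If $c=0$, assume that $\Psi$ has a right derivative at $0$. Only a null set of $\tau$ can have $t^*(\tau)=c$ and $\Psi'(t_j)\le-\delta$ at all sufficiently late failing trials.*

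**Proof.** Fix $j_0$, and let $E$ be the set of such $\tau$ for which the inequality holds from index $j_0$ on. For $\tau\in E$, a trial passes exactly when it is at most $c$. Suppose that $\mu(E)>0$.

First let $c>0$, and take a density point $\theta\in E$. Let $t_j(\theta)=q\theta$ be a late failing trial. The multiplier of each earlier trial for $\theta$ is either at most $c/\theta$ or at least $q$. By induction, every $\tau\in E\cap(c/q,\theta]$ has the same first $j$ outcomes as $\theta$. Thus $\Psi'(q\tau)\le-\delta$ for these $\tau$.

The interval $[c/q,\theta]$ shrinks to $\theta$ as $j$ increases. For large $j$, (2) therefore gives $\Psi(q\theta)<\Psi(c)=0$, which is impossible.

Now let $c=0$. Every trial fails, so $t_j(\tau)=q_j\tau$ for a fixed sequence $q_j\downarrow0$. Choose a nondegenerate interval $[\theta,\theta']$ satisfying the hypothesis of (2). For $j\ge j_0$,
$$
\frac{\Psi(q_j\theta')-\Psi(q_j\theta)}{q_j}\le-\tfrac12\delta(\theta'-\theta).
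$$
The left side tends to $\Psi'_+(0)(\theta'-\theta)\ge0$, a contradiction. ∎

**Proof of Theorem 1.** Write $a^+=\max(a,0)$. Discard every $\tau$ for which some $\tau q(w)$ violates (H1) or is a nondifferentiability point of $\psi$, $\eta$, $\psi^+$ or $\eta^+$. This removes a null set.

Suppose that the search stalls for one of the remaining $\tau$. The $\alpha$-term in (1) tends to zero. With $\delta=(m_R-m_L)|v|/2$, all late trials satisfy
$$
\langle g(x+t_jd),d\rangle\le m_Lv-\delta. \tag{6}
$$
By (H1), we have $\psi'(t_j)\le-\delta$ at late feasible trials and $\eta'(t_j)\le-\delta$ at late infeasible ones.

If $t^*>0$ and only finitely many trials are infeasible, then $\tau$ belongs to the null set of Lemma 1 with $\chi=\psi$.

If infinitely many trials are infeasible, then $\eta(t^*)=0$, and $t^*$ is a boundary point of the set of feasible steps. The right difference quotients of $\eta$ at $t^*$ have nonnegative upper limit. By (6), $h$ is not weakly upper semismooth at $x+t^*d$.

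In all remaining cases, therefore, $t^*$ is either $0$ or one of the countably many exceptions in (H3). Fix such a value $c$. Let $L$ be a Lipschitz constant of $\psi$ on $[0,c+1]$, and set
$$
\Psi=\psi^++(1+L/\delta)\,\eta^+ .
$$
At a late infeasible trial, $\Psi'\le L-(\delta+L)=-\delta$. At a late feasible trial that fails, $\psi>0$ and $(\eta^+)'=0$, so again $\Psi'\le-\delta$. By (H2), $\Psi'_+(0)$ exists. Lemma 2 completes the proof. ∎

## 5. Stalling for most first steps

In Theorems 2 and 3 we take $n=1$, $x_1=0$, $G_1=1$ and $g(0)=-1$. The first subproblem then gives $d=1$ and $v=-1$. A trial with $g(t)\le-1$ cannot stop either search, whatever the function $\alpha\ge0$. For differentiable data, $g$ returns derivatives.

**Theorem 2.** *Fix $m_L$, $m_R$, a ratio rule and $\varepsilon\in(0,1)$.*

*(a) Let $f(x)=-x$. There is an everywhere differentiable, locally Lipschitz $h$, with $h(0)<0$ and $S$ compact, for which the two-point search stalls on a set of first steps of measure greater than $1-\varepsilon$.*

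*(b) There is an everywhere differentiable, locally Lipschitz $f$ for which the unconstrained one-point search stalls on a set of first steps of measure greater than $1-\varepsilon$. On the same $f$, the two-point search stops for almost every first step.*

*Both functions are $C^\infty$ outside a compact null set.*

The construction uses small teeth with one falling side and one rising side. A trial on the wrong side could end the search. We therefore send different phases to different targets, so that the wrong side of each tooth lies in a phase that seldom visits its location.

**Lemma 3.** *Let $\sigma\in\{1,-1\}$ and $\varepsilon\in(0,1)$. There exist*

- *compact sets $T\subset W\subset(\frac14,\frac12)$, with $T$ null;*
- *a differentiable $4$-Lipschitz function $u\ge0$, zero off $(\frac14,\frac12)$ and $C^\infty$ off $T$;*
- *a set $E\subset[1,2]$ with $\mu(E)>1-\varepsilon$,*

*with the following property. Each $\tau\in E$ has a target $c\in T$ whose trials $t\in[\frac14,\frac12]$ all differ from $c$ and satisfy*
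$$
\begin{aligned}
\sigma(t-c)>0&\ \Longrightarrow\ t\in W,\quad u(t)>0,\quad \sigma u'(t)\le-2,\\
\sigma(t-c)<0&\ \Longrightarrow\ t\notin W,\quad u(t)=0.
\end{aligned} \tag{7}
$$

**Proof.** First take $\sigma=1$. Choose positive integers $M_s$ with $\sum_{s\ge1}7/M_s<\varepsilon/2$, and put $\gamma_s=1/M_s$.

*Step 1: the targets.* Generation $0$ consists of $[\frac14,\frac12]$. Let $I=[a,b]$ belong to generation $s-1$, and write $M=M_s$.

Choose points $c_1<\dots<c_{M-1}$ in $(a,b)$ as follows. Let $c_1$ be the midpoint. Given $c_k$, put $r_k=(b-c_k)/3$ and take $c_{k+1}\in(b-r_k,b)$. By (3), taking $c_{k+1}$ close to $b$ makes the measure of
$$
B(r_k,[c_{k+1},b])
$$
as small as we wish.

Let $r$ be one third of the least distance between these points, so that $r<r_k$ for $k\le M-2$. The children of $I$ are the intervals
$$
I_k=[c_k-\lambda,c_k+\lambda]\subset(a,b),\qquad 1\le k\le M-1,
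$$
where $0<\lambda<r$. Taking $\lambda$ small makes the measure of $B(r,\bigcup_kI_k)$ as small as we wish. Let $B_I$ be the union of all the $B$-sets just named.

Number the components of $I\setminus\bigcup_kI_k$ from left to right as $H_0,\dots,H_{M-1}$. We call them *gaps of generation $s$*. Thus $H_k$ immediately follows $I_k$.

A target in $I_k$ is at distance at least $r$ from the other children. If $k\le M-2$, it is also at distance at least $r_k$ from $[c_{k+1},b]$. Hence, for $\tau\notin B_I$ and any target in $I_k$,
$$
\text{every trial in }I\text{ lies in }I_k\cup H_0\cup\dots\cup H_k. \tag{8}
$$

Make these choices so that $\sum_I\mu(B_I)<\varepsilon/2$, summed over all generations, and so that generation $s$ has total length at most $2^{-s}$. Let $T$ be the set of points that lie in an interval of every generation. It is compact and null.

Children lie in the interiors of their parents. The finitely many gaps of generation $s$ are therefore at distance at least some $e_s>0$ from $T$.

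*Step 2: the frequencies.* For $\omega_s\ge2$, let $R_s$ be the set of points within $2/\omega_s$ of an endpoint of a gap of generation $s$. Let $V_s$ be the set of $\tau\in[1,2]$ such that
$$
\omega_s\log\tau\in[k+2\gamma_s,\ k+1-2\gamma_s]+M_s\mathbf Z
\quad\text{for some }1\le k\le M_s-1. \tag{9}
$$
The excluded phases form a fraction at most $5/M_s$ of a period. By (D), (F) and (3), we can choose $\omega_s\ge\max(2,e_s^{-2})$ so that
$$
\operatorname{dist}(\omega_s\log q,\ M_s\mathbf Z)\le\gamma_s\qquad(q\in Q(e_s)), \tag{10}
$$
$$
\mu(V_s)\ge1-6/M_s,\qquad \mu(B(e_s,R_s))\le1/M_s.
$$

Obtain $E$ from $\bigcap_sV_s$ by deleting all the sets $B_I$ and $B(e_s,R_s)$, together with the null set of $\tau$ for which some $\tau q(w)$ lies in $T$. Then $\mu(E)>1-\varepsilon$.

*Step 3: the function.* Let $p_s$ be the convolution of $y\mapsto(1-\gamma_s/2-|y|)^+$ with an even mollifier of radius $\gamma_s/4$. It is supported in $[-1,1]$, with $0\le p_s\le1$ and $|p_s'|\le1$. On $[\gamma_s,1-\gamma_s]$ it is positive and has slope $-1$.

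In each gap $H_k$ of generation $s$ with $k\ge1$, place all those *teeth*
$$
t\longmapsto\omega_s^{-1}p_s(\omega_s\log t-m),\qquad m\equiv k\pmod{M_s},
$$
whose supports lie in the interior of the gap. Let $u$ be the sum of all the teeth. Let $W$ be the union of $T$ and the intervals
$$
\{t:\gamma_s\le\omega_s\log t-m\le1-\gamma_s\}
$$
belonging to these teeth.

The teeth are nonnegative and $4$-Lipschitz, and their supports are disjoint. Thus $u$ is their supremum and is $4$-Lipschitz. Every point outside $T$ has a neighborhood meeting only finitely many teeth, so $W$ is compact and $u$ is smooth off $T$. Since $\omega_s^{-1}\le e_s^2$,
$$
0\le u(t)\le\operatorname{dist}(t,T)^2 .
$$
Hence $u$ is also differentiable on $T$, with derivative zero.

*Step 4: verification.* Let $\tau\in E$. Condition (9) determines an index $k_s$ for each $s$. Let $c\in T$ be the point obtained by choosing child $k_s$ in generation $s$.

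Consider a trial $t\in[\frac14,\frac12]$ of the search with target $c$. It is not in $T$. Let $s$ be the first generation whose interval containing $c$ does not contain $t$, and put $k=k_s$. By (8), $t$ lies in a gap $H_i$ of the parent interval, with $i\le k$.

Since $|t-c|\ge e_s$, we have $t=\tau q$ for some $q\in Q(e_s)$. Therefore $t\notin R_s$, and (9) and (10) give
$$
\omega_s\log t\in[k+\gamma_s,\ k+1-\gamma_s]+M_s\mathbf Z. \tag{11}
$$

If $i<k$, then $t<c$. The teeth in $H_i$, if there are any, occupy phases in $[0,k]+M_s\mathbf Z$. By (11), $t$ is outside their supports, so $u(t)=0$ and $t\notin W$.

If $i=k$, then $t>c$. By (11), $t$ lies on the falling part of a candidate tooth with $m\equiv k$. Its support has length at most $\frac12(e^{2/\omega_s}-1)\le2/\omega_s$. Since $t\notin R_s$, that support lies in the interior of $H_k$, so the tooth is present. Thus $t\in W$, $u(t)>0$ and $u'(t)=-1/t\le-2$. This proves (7).

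For $\sigma=-1$, interchange left and right in Step 1, and replace $\log$ by $-\log$ in Steps 2–4. The estimates are unchanged, and the final slope becomes $1/t\ge2$. ∎

**Proof of Theorem 2.** In both parts, apply Lemma 3 with $\varepsilon/2$ and put $r=\operatorname{dist}(T,\{\frac14,\frac12\})$. By (3), choose $\lambda\in(0,\frac18)$ so small that
$$
B\bigl(r,\ [\tfrac14-\lambda,\tfrac14]\cup[\tfrac12,\tfrac12+\lambda]\bigr)
$$
has measure less than $\varepsilon/2$. Delete this set from $E$. For each remaining $\tau$, the search with its assigned target $c$ avoids these two intervals.

(a) Take $\sigma=1$. Choose a smooth function $h_1$ that is

- nonpositive on $[0,\frac14]$ and negative at $0$;
- zero on $[\frac14,\frac12]$;
- positive outside $[-1,\frac12]$, with $h_1'\le-2$ on $[\frac12+\lambda,2]$.

Put $h=u+h_1$. Since $f(t)=-t$, a trial passes exactly when it is feasible.

By (7), each trial below $c$ in the search with target $c$ is feasible, and has $g=-1$. Each trial above $c$ is infeasible, and has $g=h'\le-2$. By induction, the actual search follows the search with target $c$ and never stops.

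(b) Take $\sigma=-1$. Every closed set is the zero set of a nonnegative smooth function. Let $b$ be such a function for $W\cup(-\infty,\frac14]$. Choose a smooth $a$ with $a(t)=-(1-m_L)t$ for $t\le\frac14-\lambda$ and $a(t)=0$ for $t\ge\frac14$. Put
$$
f(t)=-m_Lt+a(t)+b(t)-u(t),
$$
so that $\psi=a+b-u$.

In the search with target $c$, trials below $\frac14$ pass and have slope $-1$. At trials in $(\frac14,c)$ we have $b=b'=0$, so (7) gives $\psi<0$ and $f'\le-2$. At trials above $c$ we have $\psi=b>0$, so they fail. The one-point search therefore follows this sequence and never stops.

Finally, the first trial fails for every $\tau\in[1,2]$. Theorem 1 then shows that the two-point search stops for almost every $\tau$. ∎

**Remark.** Part (a) does not depend on a failure of constraint qualification. In $\mathbf R^2$, minimize $-\xi_1$ subject to $h(\xi_1)+\xi_2\le0$, starting at the origin with $G_1=I$. The first search is the one just constructed. Every generalized gradient of this constraint has second coordinate $1$, and the problem has no stationary point.

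## 6. Other limits of the termination theorem

**Theorem 3.** *Fix $m_L$, $m_R$ and a ratio rule, and consider the unconstrained two-point search.*

*(a) Let $\varepsilon_N\to0$. There is a differentiable, locally Lipschitz $f$, smooth off $\frac12$, such that for all large $N$ the first steps requiring more than $N$ trials include a set of measure at least $\varepsilon_N$.*

*(b) Let $\varepsilon\in(0,1)$, and let $K(r)\to\infty$ as $r\downarrow0$. There is a differentiable $f$, smooth off $\frac12$, with $|f'(t)|\le K(|t-\frac12|)$ in a punctured neighborhood of $\frac12$, for which the search stalls on a set of measure at least $1-\varepsilon$.*

*(c) There is a Lipschitz $f$ satisfying (H1), but not (H2), for which the search stalls on an interval of first steps.*

*(d) For every null set $E_0\subset[1,2]$, there is a differentiable Lipschitz $f$ for which the search stalls throughout $E_0$.*

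By (a), the expected number of trials in the corollary can be infinite. By (b), the Lipschitz bound cannot be relaxed to any unbounded growth rate for the derivative.

**Proof.** Parts (a) and (b) share a construction. Put
$$
f_0(t)=-t+2(1-m_L)t^2 .
$$
Then $|f_0'|\le7$ on $[0,2]$, and $\psi_0(t)=f_0(t)+m_Lt$ has the sign of $t-\frac12$ for $t>0$. All trials of the search with target $\frac12$ lie in $[\rho/2,2]$.

Let $\frac18>r_1>r_2>\cdots\to0$ and $\gamma_s\in(0,\frac1{10}]$ be given. Set
$$
A_1=\{t\in[\rho/2,2]:|t-\tfrac12|\ge r_1\},\qquad
A_s=\{t:r_s\le|t-\tfrac12|\le r_{s-1}\}\quad(s\ge2).
$$
Choose a smooth $p_s$, supported in $[0,1]$, with $|p_s|\le1$, $|p_s'|\le1/\gamma_s$, and $p_s(y)=\frac12-y$ on $[\gamma_s,1-\gamma_s]$. Obtain $f$ by adding to $f_0$ the teeth
$$
16\,\omega_s^{-1}p_s(\omega_s\log t-m),\qquad s\ge1,\ m\in\mathbf Z,
$$
for which the cell $\{t:m\le\omega_s\log t\le m+1\}$ lies in the interior of $A_s$. The part $R_s$ of $A_s$ not covered by these cells has measure tending to zero as $\omega_s\to\infty$.

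Put $D_0=[1,2]$ and
$$
D_s=\{\tau\in D_{s-1}:\omega_s\log\tau\in[2\gamma_s,1-2\gamma_s]+\mathbf Z\}\setminus B(r_s,R_s).
$$
By (D), (F) and (3), choose $\omega_s$ successively so that
$$
\operatorname{dist}(\omega_s\log q,\mathbf Z)\le\gamma_s\quad(q\in Q(r_s)),
$$
$$
16/\omega_s<\min\bigl(r_s^2,\ \min_{A_s}|\psi_0|\bigr),\qquad
\mu(D_s)\ge(1-5\gamma_s)\,\mu(D_{s-1}).
$$

Then $P=[0,\frac12]$ and $|f(t)-f_0(t)|\le|t-\frac12|^2$. Thus $f$ is differentiable everywhere and smooth off $\frac12$, and
$$
|f'|\le7+32/(\rho\gamma_s)\quad\text{on }A_s. \tag{12}
$$
If $\tau\in D_s$, every trial in $A_i$ with $i\le s$ lies on a tooth, at a phase in $[\gamma_i,1-\gamma_i]$. Its slope is at most $7-16/t\le-1$. Hence, for $\tau\in D_s$,
$$
\text{no trial with }|t-\tfrac12|\ge r_s\text{ stops the search.} \tag{13}
$$

(a) Take $\gamma_s=\frac1{10}$. Then $f$ is locally Lipschitz and $\mu(D_s)\ge2^{-s}$. Choose increasing integers $N_s$ with $\varepsilon_N\le2^{-s-2}$ for $N\ge N_s$.

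The first $N_s$ trials involve finitely many multipliers. We can therefore take $r_s$ so small that the first steps for which one of these trials is within $r_s$ of $\frac12$ have measure at most $2^{-s-1}$. By (13), a set of measure at least $2^{-s-1}$ requires more than $N_s$ trials. For $N_s\le N<N_{s+1}$, use this conclusion at index $s+1$.

(b) Take $\gamma_s=\varepsilon2^{-s}/10$. Choose the radii so that $K(r)\ge7+32/(\rho\gamma_{s+1})$ for $r\le r_s$. Then (12) gives the derivative bound, and $\mu(\bigcap_sD_s)\ge1-\varepsilon$. Only countably many first steps produce the trial $\frac12$. For every other point of this intersection, (13) shows that the search stalls.

(c) Let $q_j$ be the multipliers used when every trial fails, so that $q_{j+1}\le(1-\rho)q_j$. Put
$$
\lambda=\rho m_L/2,\qquad U=\bigcup_j\bigl(q_j,(1+\lambda)q_j\bigr).
$$
Define $f(t)=-t$ for $t\le0$ and $f(t)=-\mu(U\cap[0,t])$ for $t>0$. This function is locally piecewise linear on $(0,\infty)$, so (H1) holds.

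For $t>0$ we have $f(t)\ge-\lambda t/\rho>-m_Lt$, so every trial fails. When $1<\tau<1+\lambda$, every trial has slope $-1$, and the search stalls. By Theorem 1, (H2) must fail.

(d) We use a lemma of Zahorski [11]: if an $F_\sigma$ set has density one at each of its points, then there is an approximately continuous function $z:\mathbf R\to[0,1]$ that is positive exactly on that set.

Apply it to the complement of a null $G_\delta$ set containing $0$ and all the points $\tau q(w)$ with $\tau\in E_0$. For large $k$, the function $u=(1-z)^k$ satisfies $\int_0^2u<m_L$. Since $u$ is bounded and approximately continuous, the function
$$
f(t)=-\int_0^tu
$$
has derivative $-u$ everywhere. For $\tau\in E_0$, the first trial fails and every trial has slope $-1$. ∎

## Appendix

The following definitions are those of [10]. A locally Lipschitz function $F$ is *weakly upper semismooth* at $x$ if
$$
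\liminf_{j\to\infty}\langle g_j,d\rangle\ge\limsup_{t\downarrow0}\frac{F(x+td)-F(x)}t
$$
for every $d$ and all sequences $t_j\downarrow0$ and $g_j\in\partial F(x+t_jd)$. It is *semiconvex* if, for all $x$ and $d$, the derivative $F'(x;d)$ exists and equals $\max_{g\in\partial F(x)}\langle g,d\rangle$, and $F'(x;d)\ge0$ implies $F(x+d)\ge F(x)$.

Both classes consist of directionally differentiable functions [10, Appendix], which gives (H2). To check the other hypotheses, put $\varphi(t)=F(x+td)$.

Suppose that $F$ is everywhere weakly upper semismooth, and let $s(t)=\min_{g\in\partial F(x+td)}\langle g,d\rangle$. Then
$$
\liminf_{t'\downarrow t}s(t')\ge\varphi'_+(t).
$$
For each rational $r$, the points with $s(t)<r<\liminf_{t'\downarrow t}s(t')$ are left endpoints of disjoint intervals, so they are countable. Thus $s(t)\ge\varphi'_+(t)$ outside a countable set. This gives (H1), and (H3) is automatic.

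Suppose instead that $F$ is semiconvex. Wherever $\varphi'(t)$ exists, the formula for the directional derivative, applied to $d$ and $-d$, gives $\langle g,d\rangle=\varphi'(t)$ for every $g\in\partial F(x+td)$. This is (H1).

At an interior maximum of $\varphi$ on an interval, the two directional derivatives are nonpositive and have nonnegative sum. Both therefore vanish, and semiconvexity makes $\varphi$ constant on that interval. Hence the sublevel sets of $\varphi$ are intervals, which gives (H3).
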